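\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\fl}[1]{\|#1\|_{\flat}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Gaussian Noise Is Nearly Optimal among Log-Concave Noises\\ for Approximate Pufferfish Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pufferfish privacy is usually attained by fixing a noise shape and scaling it to a transport distance. This paper asks how much could be saved by tailoring the shape to the prior. For $d$-dimensional data, $\epsilon\le1$ and $0<\delta\le1/2$, we prove that if some log-concave additive noise attains $(\epsilon,\delta)$-pufferfish privacy, then Gaussian noise with $O(\log(2d)\log(d/\delta))$ times its covariance attains $(\epsilon,2\delta)$-pufferfish privacy. The priors and secrets are arbitrary. The result follows from a decomposition theorem: adding a suitable independent vector to any random vector with Poincar\'e constant $1$ makes it Gaussian with covariance $O(\log(d/\beta))I$, up to total variation $\beta$. For pure privacy, we give an explicit noise with covariance $O(d)I$ that has every such vector as an exact convolution factor. For small $\delta$, a matching lower bound shows that one noise replacing all of these vectors needs variance of order $\min\{d,\log(d/\delta)\}$ per coordinate.
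\end{abstract}

\section{INTRODUCTION}

A data curator wishes to publish a vector $X\in\R^d$ that is correlated with a secret $S$. The simplest protection is to publish $X+N$ for an independent noise $N$. The curator must then choose both the shape of the noise distribution and its scale.

\emph{Pufferfish privacy}:
The framework of \citet{KM} requires the release to have nearly the same distribution under two values of the secret, for each prior that an adversary may hold. Differential privacy for a deterministic query corresponds to the case in which the distribution of $X$ given the secret is a point mass. In general these conditional distributions are arbitrary.

\emph{Calibration}:
Most work concerns the scale. \citet{Song} scale Laplace noise to an $\infty$-Wasserstein distance. \citet{Ding} obtains this distance from the Kantorovich plan for scalar data, treats exponential and Gaussian noise, and lowers the noise power by a relaxed condition. Later sufficient conditions use robust transport \citep{Nietert}, cover general additive noise and R\'enyi divergence \citep{Pierquin,DYZ}, relax the Laplace calibration further \citep{YangA}, or use Gaussian mixture priors \citep{YangB}.

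\emph{Noise shape}:
\citet{Ding} ranks mechanisms by noise power and closes by proposing a search for other noise distributions. For approximate differential privacy, such a search can gain little. Correlated Gaussian noise is optimal up to polylogarithmic factors for linear queries \citep{NTZ} and nearly optimal among unbiased mean estimators \citep{NT}; see also \citet{DSZ} and \citet{Wei}. These results concern the geometry of a set of shifts.

The \emph{challenge} is that general pufferfish privacy is not determined by a set of shifts. A noise may work because it fills the gaps in a prior, or because it removes the frequencies at which two priors differ. It can then be far smaller than the transport distance (Section~\ref{sec:examples}). To compete with such a noise on every prior, we reproduce its effect: we show that a moderately larger Gaussian is, up to a small error, that noise plus something independent. By the theorem of \citet{Cramer}, the error cannot be zero unless the noise is itself Gaussian.

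\subsection{Our Contributions}

\begin{enumerate}
\item Every random vector in $\R^d$ with Poincar\'e constant $1$ is a convolution factor of a distribution within total variation $\beta$ of $\Gauss(0,O(\log(d/\beta))I)$ (Theorem~\ref{thm:factor}). No independence of coordinates or symmetry is assumed.

\item Consequently, for every set of priors and secret pairs, and for $\epsilon\le1$ and $0<\delta\le1/2$, the best Gaussian noise at level $(\epsilon,2\delta)$ has at most $O(\log(2d)\log(d/\delta))$ times the power of the best log-concave noise at level $(\epsilon,\delta)$ (Theorem~\ref{thm:opt}). The competitors include every exponential mechanism with a convex cost and every $K$-norm mechanism \citep{HT}, however they are calibrated.

\item An explicit noise with covariance $O(d)I$ replaces every noise of Poincar\'e constant $1$ with no loss in $\epsilon$ or $\delta$ (Theorem~\ref{thm:pure}). With a lower bound (Theorem~\ref{thm:lower}), this determines the cost of one noise that attains $(\epsilon,\delta)$-privacy whenever a member of this class attains $(\epsilon,0)$-privacy. For $0<\epsilon\le1$ and $\delta\le1/32$, its optimal variance per coordinate is of order $\min\{d,\log(d/\delta)\}$.

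\item Some restriction on the competitor is necessary. A mixture of two Gaussians, one of them degenerate, can beat every Gaussian by a factor of order $\sqrt d$ in power (Proposition~\ref{prop:mix}).
\end{enumerate}

The closest predecessor of Theorem~\ref{thm:factor} that we know is the work of \citet{Lou}. They approximately transform scalar Laplace, Erlang and uniform location models into Gaussian ones, and apply this to privacy mechanisms. Such transformations can be applied coordinatewise to product noise. Our theorem handles dependent coordinates.

Several tools in the proof are borrowed. Cumulant expansions in Stein's method are due to \citet{Barbour}. Iterating the Poincar\'e inequality to control remainders is used by \citet{Fathi}, and to control moment-adjusted polynomials by \citet{LiuLi}. Prescribing cumulants by a polynomial perturbation of a Gaussian goes back to \citet{CF}, and our repeated integration by parts follows \citet{NP}. The main work here is to carry out this perturbation to order $\log(d/\beta)$ in a norm that does not depend on the dimension.

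Short proofs appear in the main text. The longer ones are outlined there and given in full in the supplementary material. The letters $c,C$ denote positive universal constants, $|\cdot|$ is the Euclidean norm of a vector or of the entries of a tensor, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. The vectors $G,G'$ are standard Gaussian and independent of everything else.

\section{PUFFERFISH PRIVACY}

Let $\mathbb S$ be the set of secret pairs and $\mathbb D$ the set of priors. They enter only through the family
\[
\F=\big\{\big(P_{X|S}(\cdot|s_i,\rho),\,P_{X|S}(\cdot|s_j,\rho)\big):(s_i,s_j)\in\mathbb S,\ \rho\in\mathbb D\big\}.
\]
We allow $\F$ to be any family, finite or infinite, of pairs of probability distributions on $\R^d$.

\subsection{Additive Noise}

The release is $Y=X+N$, where $N$ has distribution $P_N$ and is independent of $(S,X)$. The \emph{noise power} is $\E|N|^2$.

\begin{definition}[Pufferfish privacy]
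The noise $N$ attains $(\epsilon,\delta)$-privacy for a pair $(P,Q)$ if
\[
(P*P_N)(A)\le e^\epsilon(Q*P_N)(A)+\delta
\]
for all Borel sets $A$, and the same holds with $P$ and $Q$ exchanged. It attains $(\epsilon,\delta)$-pufferfish privacy for $\F$ if it does so for every pair in $\F$.
\end{definition}

We compare noises through the following standard consequence of post-processing.

\begin{lemma}\label{lem:post}
Suppose that $N$ attains $(\epsilon,\delta)$-privacy for $(P,Q)$, that $R$ is independent of $N$, and that $\TV(P_{N+R},P_Z)\le\beta$. Then $Z$ attains $(\epsilon,\delta+(1+e^\epsilon)\beta)$-privacy for $(P,Q)$.
\end{lemma}
\begin{proof}
Apply the privacy inequality to $A-r$ and average over $r\sim P_R$. This shows that $N+R$ attains $(\epsilon,\delta)$-privacy. Replacing $N+R$ by $Z$ changes each probability by at most $\beta$.
\end{proof}

The vector $R$ is used only in the analysis. The curator never needs to construct it.

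\section{GAUSSIAN MECHANISM}

\subsection{Preliminaries}

\paragraph{Poincar\'e inequality.}
For a positive definite matrix $\Sigma$, we call $N$ \emph{$\Sigma$-Poincar\'e} if
\[
\mathrm{Var} f(N)\le\E\ip{\Sigma\nabla f(N),\nabla f(N)}
\]
for all locally Lipschitz $f$ with $\E f(N)^2<\infty$. Having Poincar\'e constant $\tau^2$ means being $\tau^2I$-Poincar\'e. For example, the uniform distribution on a cube of side $a$ has Poincar\'e constant $a^2/\pi^2$. We use two published results.
\begin{enumerate}[(F1)]
\item If $N$ has Poincar\'e constant $\tau^2$ and $f$ is $L$-Lipschitz with $L\tau<2$, then $\E e^{f(N)-\E f(N)}\le(2+L\tau)/(2-L\tau)$ \citep{BL}. In particular, the moment generating function of $N$ is finite near $0$.
\item If $N$ has a log-concave density with covariance $\Sigma$, then $N$ is $C\log(2d)\Sigma$-Poincar\'e \citep{Klartag}.
\end{enumerate}
A \emph{log-concave noise} is one with a log-concave density.

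\paragraph{Flattening norm.}
Let $A\in(\R^d)^{\otimes m}$ with $m\ge2$. Splitting its indices into two nonempty groups turns $A$ into a matrix. Let $\fl A$ be the largest operator norm of these matrices. This norm is invariant under permuting the indices, so symmetrization does not increase it. The split with one index on one side has rank at most $d$, and therefore
\begin{equation}\label{eq:HS}
|A|\le\sqrt d\,\fl A .
\end{equation}

\begin{lemma}\label{lem:contract}
Let $T$ be obtained by contracting $r\ge1$ indices of $A$ with $r$ indices of $B$, where each of $A,B$ keeps at least one free index. Then $\fl T\le\fl A\fl B$.
\end{lemma}
\begin{proof}
Split the indices of $T$ into nonempty sets of inputs and outputs. Some free index of $A$ and some free index of $B$ lie on opposite sides. After transposing if necessary, $A$ has an input and $B$ has an output. Regard $A$ as a map from its inputs to its outputs and the contracted indices. Regard $B$ as a map from the contracted indices and its inputs to its outputs. Both are splits into nonempty groups, and the matrix of $T$ is $(I\otimes B)(A\otimes I)$.
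\end{proof}

\subsection{Completing a Noise to a Gaussian}

\begin{theorem}[Gaussian completion]\label{thm:factor}
Let $N$ be a $\Sigma$-Poincar\'e random vector in $\R^d$, let $0<\beta\le1/4$, and put $k=\lceil\log_2(\sqrt d/\beta)\rceil$. There is a random vector $R$, independent of $N$, such that
\[
\TV\big(P_{N+R},\,\Gauss(0,2048\,k\,\Sigma)\big)\le\beta .
\]
\end{theorem}

A Gaussian $R$ would leave the higher cumulants of $N$ in place. We instead take $R$ to be a polynomial in Gaussian variables that compensates for them. The first step is to show that these cumulants are small in the flattening norm.

\begin{lemma}[Cumulants]\label{lem:cum}
Let $N$ have mean zero and Poincar\'e constant $\tau^2$. Put $M(s)=\E e^{s\cdot N}$ and $K_m=\nabla^m\log M(0)/(m-1)!$.
\begin{enumerate}[(a)]
\item $\fl{K_m}\le\tau^m$ for all $m\ge2$.
\item For $k\ge2$ and every smooth $h$ whose derivatives of each positive order are bounded,
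\[
\Big|\E[N\cdot\nabla h(N)]-\sum_{m=2}^k\ip{K_m,\E\nabla^mh(N)}\Big|\le\sqrt d\,\tau^{k+1}\sup|\nabla^{k+1}h| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}[Proof outline]
The Taylor coefficients in $s$ of $e^{s\cdot x}/M(s)$ are polynomials in $x$ whose lower derivatives have mean zero. The Poincar\'e inequality can thus be iterated on them. This bounds the coefficients of $M(s+t)/(M(s)M(t))$ as operators, and taking the logarithm gives (a). Expanding $\nabla h$ in the same polynomials gives (b). See Section~\ref{app:cum}.
\end{proof}

A vector $V$ is standard Gaussian exactly when $\E[V\cdot\nabla h(V)-\Delta h(V)]$ vanishes for all test functions $h$. The next lemma makes this quantity exponentially small.

\begin{lemma}[Polynomial corrector]\label{lem:corr}
Let $k\ge2$, and let $N$ have mean zero and Poincar\'e constant $\tau^2=1/(1024k)$. There is a polynomial map $F\colon\R^d\to\R^d$ such that $V=N+G+F(G)$ satisfies
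\[
\big|\E[V\cdot\nabla h(V)-\Delta h(V)]\big|\le\sqrt d\,2^{-k}
\]
for every smooth $h$ with $\sup|\nabla^mh|\le\sqrt{m!}$ for all $m\ge1$.
\end{lemma}
\begin{proof}[Proof outline]
We build $F=F_2+\dots+F_k$ in stages. Stage $j$ cancels $K_j$, together with the terms created at that stage by the earlier corrections. These terms are contractions, so Lemma~\ref{lem:contract} bounds them without any factor of $d$. The bound \eqref{eq:HS} is used only for the terms left after stage $k$. See Section~\ref{app:corr}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Note that $k\ge2$. Replace $N$ by $\tau\Sigma^{-1/2}(N-\E N)$, where $\tau^2=1/(1024k)$. The target becomes $\Gauss(0,2I)$. Take $F$ and $V$ from Lemma~\ref{lem:corr}, and put $R=G+F(G)+G'$.

For a Borel function $f\colon\R^d\to[0,1]$ and $0\le t\le1$, let $h_t(x)=\E f(\sqrt t\,x+\sqrt{2-t}\,G')$. Let $H_m$ be the $m$th Hermite tensor, which satisfies $\E\ip{B,H_m(G')}^2\le m!|B|^2$ for every tensor $B$ of order $m$. Differentiating the Gaussian density gives
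\[
\ip{B,\nabla^mh_t(x)}=\Big(\frac t{2-t}\Big)^{m/2}\E\big[f(\sqrt t\,x+\sqrt{2-t}\,G')\ip{B,H_m(G')}\big].
\]
Hence $|\nabla^mh_t|\le\sqrt t\sqrt{m!}$ for $m\ge1$. By the heat equation and Lemma~\ref{lem:corr},
\[
\Big|\frac{\mathrm d}{\mathrm dt}\E h_t(V)\Big|=\frac1{2t}\big|\E[V\cdot\nabla h_t(V)-\Delta h_t(V)]\big|\le\frac{\sqrt d\,2^{-k}}{2\sqrt t}.
\]
Integrating over $(0,1)$ gives $|\E f(N+R)-\E f(\sqrt2\,G')|\le\sqrt d\,2^{-k}\le\beta$.
\end{proof}

\subsection{Near-Optimality for Every Prior}

\begin{theorem}[Gaussian mechanism]\label{thm:opt}
Let $\F$ be any family of pairs, $\epsilon\ge0$, and $\Sigma$ positive definite.
\begin{enumerate}[(a)]
\item Suppose that, for each pair in $\F$, some $\Sigma$-Poincar\'e noise attains $(\epsilon,\delta)$-privacy. Then, with $\beta$ and $k$ as in Theorem~\ref{thm:factor}, the noise $\Gauss(0,2048\,k\,\Sigma)$ attains $(\epsilon,\delta+(1+e^\epsilon)\beta)$-pufferfish privacy for $\F$.
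\item Let $0<\delta\le1/2$. Suppose that, for each pair in $\F$, some log-concave noise with covariance $\preceq\Sigma$ attains $(\epsilon,\delta)$-privacy. Then $\Gauss(0,L\Sigma)$ attains $(\epsilon,2\delta)$-pufferfish privacy for $\F$, where
\[
L=C\log(2d)\big(\epsilon+\log(d/\delta)\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The Gaussian in Theorem~\ref{thm:factor} depends on $N$ only through $\Sigma$. Applying Lemma~\ref{lem:post} to each pair gives (a). For (b), use (F2) and take $\beta=\delta/(1+e^\epsilon)$ in (a). Enlarging a Gaussian covariance preserves privacy, again by Lemma~\ref{lem:post}.
\end{proof}

Let $\mathrm{OPT}_{\rm G}(\epsilon,\delta)$ and $\mathrm{OPT}_{\rm LC}(\epsilon,\delta)$ be the infimum of the noise power over the Gaussian and the log-concave noises, respectively, that attain $(\epsilon,\delta)$-pufferfish privacy for $\F$. Taking traces in (b) gives
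\[
\mathrm{OPT}_{\rm LC}(\epsilon,2\delta)\le\mathrm{OPT}_{\rm G}(\epsilon,2\delta)\le L\cdot\mathrm{OPT}_{\rm LC}(\epsilon,\delta).
\]
The factor $L$ does not grow as $\epsilon\to0$. Its term $\log(2d)$ comes only from (F2), and any sharper bound in (F2) carries over.

The competing noise in Theorem~\ref{thm:opt} may differ from pair to pair. This preserves a convenient feature of the Kantorovich mechanism: one can treat each secret pair and prior separately and then take a common upper bound. The number of pairs does not enter.

\section{PURE PRIVACY AND A LOWER BOUND}

\subsection{An Exact Decomposition}

The Gaussian variance above diverges as $\beta\to0$. A different shape stops the growth at order $d$. Put $n=d+2$, and let $Z_\star$ have density
\begin{equation}\label{eq:density}
p(x)\propto\phi\big(|x|/n\big)^{n},\qquad\phi(r)=\frac{r-\sin r}{r^3}.
\end{equation}

\begin{theorem}[Exact completion]\label{thm:pure}
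The vector $Z_\star$ has mean zero and covariance $\preceq Cd\,I$. There is a universal constant $\theta$ such that, for every $\Sigma$-Poincar\'e $N$, the vector $\theta\Sigma^{1/2}Z_\star$ has the distribution of $N+R$ for some $R$ independent of $N$. Hence it attains $(\epsilon,\delta)$-privacy for every pair for which $N$ does, for all $\epsilon,\delta\ge0$.
\end{theorem}
\begin{proof}[Proof outline]
The density $p$ is entire, and its growth in complex directions is controlled by its value at the real base point. Cauchy's formula then bounds the terms of the Neumann series that deconvolves $N$ from $p$. The first term dominates the sum of all the others, so the result is a probability density. See Section~\ref{app:pure}.
\end{proof}

Making a signed measure positive by convolving it with a wide distribution is a classical device; see \citet{RS}. Here one explicit distribution serves a whole class of noises.

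\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\epsilon>0$ and $0\le\delta\le1/32$. Suppose that $Z$ attains $(\epsilon,\delta)$-privacy for every pair for which the uniform noise on some rotated cube of side at most $\pi$ attains $(\epsilon,0)$-privacy. Then
\[
\E|Z|^2\ge c\,d\min\{d,\log(d/\delta)\},
\]
where the minimum is $d$ if $\delta=0$.
\end{theorem}
\begin{proof}[Proof outline]
Uniform noise on a lattice cell hides whether the data lie on the lattice. Thus $Z$ must be almost uniform modulo every sufficiently fine cubic lattice, a condition akin to the smoothing condition of \citet{MR}. We test it on a random lattice. See Section~\ref{app:lower}.
\end{proof}

These cube noises are log-concave and $I$-Poincar\'e. Theorems~\ref{thm:opt}(a), \ref{thm:pure} and \ref{thm:lower} therefore give the following rate.

\begin{corollary}\label{cor:rate}
Let $0<\epsilon\le1$ and $0\le\delta\le1/32$. Consider the noises $Z$ that attain $(\epsilon,\delta)$-privacy for every pair for which some $I$-Poincar\'e noise attains $(\epsilon,0)$-privacy. Over these noises,
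\[
c\min\{d,\log(d/\delta)\}\le\inf_Z\frac{\E|Z|^2}{d}\le C\min\{d,\log(d/\delta)\}.
\]
\end{corollary}

In particular, when $e^{-d}\le\delta\le1/32$, the Gaussian is optimal for this task among all noise distributions, up to a universal constant.

\section{EXAMPLES}\label{sec:examples}

\paragraph{The relaxed Kantorovich condition.}
Let $\|\cdot\|$ be a norm on $\R^d$ and $b>0$. Suppose that each pair in $\F$ has a coupling $(X,X')$ such that, almost surely,
\[
\E\big[e^{\|X-X'\|/b}\mid X\big]\le e^\epsilon,\qquad\E\big[e^{\|X-X'\|/b}\mid X'\big]\le e^\epsilon .
\]
The triangle inequality argument of \citet[Theorem~2]{Ding} shows that the noise with density proportional to $e^{-\|z\|/b}$ attains $(\epsilon,0)$-pufferfish privacy. This noise is log-concave. By Theorem~\ref{thm:opt}(b), the same condition certifies Gaussian noise with $L$ times its covariance at level $(\epsilon,2\delta)$. Every other sufficient condition for $(\epsilon,\delta)$-privacy of a log-concave noise transfers in the same way.

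\paragraph{Rounded data.}
Let $0<\epsilon\le1$. Let $P$ be supported on $\pi\mathbb Z^d$ with masses proportional to $e^{-\epsilon|x|/(2\pi\sqrt d)}$, and let $Q$ spread each mass uniformly over its cell. The secret is whether the data were rounded. Every coupling moves mass from near the cell corners to the lattice, so its Euclidean sensitivity is at least $\pi\sqrt d/2$. Calibrating Gaussian noise to this sensitivity gives variance of order $d\log(1/\delta)/\epsilon^2$ per coordinate. However, uniform noise on one cell attains $(\epsilon,0)$-privacy (Section~\ref{app:lower}). By Theorem~\ref{thm:opt}(a), Gaussian variance $O(\log(d/\delta))$ per coordinate is enough. The waste in this example lies in the calibration.

\paragraph{Beyond log-concave noise.}
The next example shows that a covariance bound, even with subgaussian tails, cannot replace the hypotheses of Theorem~\ref{thm:opt}. Write $\gamma_j=\Gauss(0,jI)$, with $\gamma_0$ the point mass at $0$.

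\begin{proposition}\label{prop:mix}
Let $P=\frac14\gamma_0+\frac12\gamma_1+\frac14\gamma_2$ and $Q=\frac12\gamma_0+\frac12\gamma_2$. The noise $\frac12\gamma_0+\frac12\gamma_1$ has power $d/2$ and attains $(\log2,0)$-privacy for $(P,Q)$. Every Gaussian noise that attains $(\log2,1/4)$-privacy for $(P,Q)$ has power at least $d(\sqrt{d/80}-2)$.
\end{proposition}
\begin{proof}
After adding the mixture noise, the weights of $\gamma_0,\dots,\gamma_3$ are $\frac18(1,3,3,1)$ and $\frac14(1,1,1,1)$. This proves the first claim.

Now add Gaussian noise. We may assume that it is centered and, by rotation invariance, has covariance $\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Put $w_i=(\lambda_i+2)^{-2}$, $w=\sum_iw_i$ and $T=w^{-1}\sum_iw_i(Y_i^2-\lambda_i)$. When $X\sim\gamma_j$ with $j\le2$, the statistic $T$ has mean $j$ and variance at most $2/w$. By Chebyshev's inequality, the event $|T-1|<1/2$ has probability at least $\frac12(1-8/w)$ under $P$ and at most $8/w$ under $Q$. Privacy forces $\frac12-4/w\le16/w+\frac14$, that is, $w\le80$. Jensen's inequality gives $w\ge d\,(2+\sum_i\lambda_i/d)^{-2}$, and the second claim follows.
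\end{proof}

\section{CONCLUSION}

For approximate pufferfish privacy with $\epsilon\le1$, tailoring a log-concave noise to the prior saves at most logarithmic factors over a well-calibrated Gaussian, once $\delta$ is doubled. This holds in every dimension and for all priors. Up to those factors, the design of log-concave noise reduces to the choice of a covariance matrix. For pure privacy, a single replacement for all noises of Poincar\'e constant $1$ still exists, at an optimal variance of order $d$ per coordinate.

The comparison is with additive mechanisms only, and we have not optimized the constants. The results do not provide an efficient way to find the best Gaussian covariance for a given prior. Proposition~\ref{prop:mix} shows that mixtures can give polynomial gains, which makes them a natural class for further study.

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

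\section{PROOF of LEMMA~\ref{lem:cum}}\label{app:cum}

By (F1), $M$ is analytic near $0$ and we may differentiate under the expectation. Define polynomials $A_a(x)$ of degree $a$, with values in the symmetric tensors of order $a$, by
\[
\frac{e^{s\cdot x}}{M(s)}=\sum_{a\ge0}\ip{A_a(x),s^{\otimes a}} .
\]
Up to normalization, these are the Appell polynomials of $N$. Taking $j$ derivatives in $x$ and averaging over $x=N$ turns the left side into $s^{\otimes j}$. The tensors $s^{\otimes a}$ span the symmetric tensors, so for every symmetric $B$ of order $a$,
\begin{equation}\label{eq:appell}
\E\big[\nabla^j\ip{A_a,B}(N)\big]=\begin{cases}B,&j=a,\\0,&j\ne a.\end{cases}
\end{equation}
Applying the Poincar\'e inequality successively to the entries of $f,\nabla f,\dots,\nabla^{a-1}f$ gives
\begin{equation}\label{eq:iter}
\E\nabla^jf(N)=0\ \ (0\le j<a)\quad\Longrightarrow\quad\E f(N)^2\le\tau^{2a}\,\E|\nabla^af(N)|^2 .
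\end{equation}

\paragraph{Part (a).}
By \eqref{eq:appell} and \eqref{eq:iter}, $\E\ip{A_a(N),B}^2\le\tau^{2a}|B|^2$. This holds for all $B$, since $B$ may be symmetrized. By Cauchy--Schwarz, the $d^a\times d^b$ matrix $W_{ab}=\E[A_a(N)\otimes A_b(N)]$ has operator norm at most $\tau^{a+b}$. As $A_0=1$ and $\E A_a(N)=0$ for $a\ge1$,
\[
\frac{M(s+t)}{M(s)M(t)}=1+\sum_{a,b\ge1}\ip{W_{ab},s^{\otimes a}\otimes t^{\otimes b}} .
\]
Take logarithms, and compare the parts of degree $a\ge1$ in $s$ and $b\ge1$ in $t$. With $m=a+b$, we obtain the matrix identity
\[
\frac{(m-1)!}{a!\,b!}K_m=\sum_{r\ge1}\frac{(-1)^{r-1}}r\sum_{\substack{a_1+\dots+a_r=a\\b_1+\dots+b_r=b}}\mathrm{Sym}_a\,\big(W_{a_1b_1}\otimes\dots\otimes W_{a_rb_r}\big)\,\mathrm{Sym}_b .
\]
Here all $a_i,b_i\ge1$, and $\mathrm{Sym}_a$ is the orthogonal projection onto symmetric tensors. The operator norm of the right side is at most $\tau^m$ times the coefficient of $x^ay^b$ in
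\[
-\log\Big(1-\frac{xy}{(1-x)(1-y)}\Big)=-\log(1-x-y)+\log(1-x)+\log(1-y).
\]
That coefficient is $(m-1)!/(a!\,b!)$. Since $K_m$ is symmetric, this covers every split of its indices, and $\fl{K_m}\le\tau^m$.

\paragraph{Part (b).}
For each coordinate $i$, let
\[
f_i=\partial_ih-\sum_{a=0}^{k-1}\ip{A_a,\E\nabla^a\partial_ih(N)} .
\]
By \eqref{eq:appell}, $\E\nabla^jf_i(N)=0$ for $j<k$. Also $\nabla^kf_i=\nabla^k\partial_ih$. Thus \eqref{eq:iter} gives $\sum_i\E f_i(N)^2\le\tau^{2k}\sup|\nabla^{k+1}h|^2$. Since $\E|N|^2\le d\tau^2$,
\[
\Big|\sum_i\E[N_if_i(N)]\Big|\le\sqrt d\,\tau^{k+1}\sup|\nabla^{k+1}h| .
\]
Finally, $\E[Ne^{s\cdot N}]/M(s)=\nabla\log M(s)$ shows that $\E[N\otimes A_a(N)]=K_{a+1}$, with $K_1=0$. Substituting the definition of $f_i$ proves (b). \qed

\section{PROOF of LEMMA~\ref{lem:corr}}\label{app:corr}

\subsection{Notation}

Let $H_q(x)=(-1)^qe^{|x|^2/2}\nabla^qe^{-|x|^2/2}$. Write $T[H_q]$ for the contraction of the last $q$ indices of $T$ with $H_q$. We use four standard facts about these tensors \citep[see][]{Janson}.
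\begin{enumerate}[(H1)]
\item $\E[H_q(G)\varphi(G)]=\E\nabla^q\varphi(G)$ for smooth $\varphi$ whose derivatives grow polynomially. Hence $\E[(H_q)_{i\mathbf b}\,\varphi]=\E[(H_{q-1})_{\mathbf b}\,\partial_i\varphi]$ for an index $i$ and a tuple $\mathbf b$.
\item $\E\ip{B,H_q(G)}^2\le q!\,|B|^2$.
\item If $T$ is symmetric of order $m\ge2$, the Jacobian of $T[H_{m-1}]$ is $(m-1)T[H_{m-2}]$.
\item Wick's formula: the product $(H_a)_{\mathbf b}(H_{a'})_{\mathbf c}$ is a sum over partial matchings between the positions of $\mathbf b$ and those of $\mathbf c$. A matching of size $r$ contributes the indicator that matched indices agree, times the entry of $H_{a+a'-2r}$ at the unmatched indices. There are at most $(aa')^r/r!$ matchings of size $r$.
\end{enumerate}

We look for $F=\sum_{j=2}^kF_j$, where
\[
F_j=\sum_{m=2}^jT_{j,m}[H_{m-1}],\qquad u_j=\sum_{m=2}^jm\,k^{m/2}\fl{T_{j,m}},
\]
and $T_{j,m}$ is a symmetric tensor of order $m$. For now these tensors are arbitrary. Put $V=N+G+F(G)$, and fix $h$ as in the lemma.

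A \emph{term of type $(m,q)$}, where $m\ge1$, $q\ge0$ and $m+q\ge2$, is a tensor $A$ of order $m+q$. Its value and its norm are
\[
\Lambda(A)=\E\ip{A,\nabla^mh(V)\otimes H_q(G)},\qquad\|A\|=k^{(m+q)/2}\fl A .
\]
An \emph{array} is a finite formal sum of terms, with terms of the same type added as tensors. We extend $\Lambda$ linearly and sum the norm over types. The \emph{order} of an array is the largest $m+q$ that occurs in it.

Let $\Pi$ be the linear map that symmetrizes a term of type $(m,q)$ and gives it type $(m+q,0)$. Then $\|\Pi A\|\le\|A\|$. We regard $K_j$ as a term of type $(j,0)$. Since $\tau\sqrt k=1/32$, Lemma~\ref{lem:cum}(a) gives
\begin{equation}\label{eq:Kj}
\|K_j\|\le32^{-j}.
\end{equation}
For a single term, (H2), the bound on $\nabla^mh$, and \eqref{eq:HS} give $|\Lambda(A)|\le\sqrt{m!\,q!}\,\sqrt d\,\fl A$. If $m+q\le2k$, then $m!\,q!\le(2k)^{m+q}$. Therefore
\begin{equation}\label{eq:value}
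|\Lambda(A)|\le\sqrt d\,2^{j/2}\|A\|\qquad\text{for every array of order at most }j\le2k .
\end{equation}

\subsection{Integration by Parts}

\begin{lemma}\label{lem:ibp}
For $2\le j\le k$ there is a linear map $\D_j$ on arrays, depending only on $T_{j,2},\dots,T_{j,j}$, such that
\begin{equation}\label{eq:ibp}
\Lambda(A)=\Lambda(\Pi A)+\sum_{j=2}^k\Lambda(\D_jA).
\end{equation}
If $A$ has order at most $a\le k$, then $\D_jA$ has order at most $a+j$ and
\begin{equation}\label{eq:Dj}
\|\D_jA\|\le e^{aj/k}u_j\|A\| .
\end{equation}
\end{lemma}
\begin{proof}
It suffices to treat a term $A$ of type $(m,q)$. If $q=0$, set $\D_jA=0$. Then \eqref{eq:ibp} holds because $\nabla^mh$ is symmetric.

Let $q\ge1$. Write the entries of $A$ as $A_{\mathbf a i\mathbf b}$, where $\mathbf a$ has length $m$ and $\mathbf b$ has length $q-1$. By (H3), the Jacobian of $V$ with respect to $G$ is $I+\sum_j\sum_{n=2}^j(n-1)T_{j,n}[H_{n-2}(G)]$. Conditioning on $N$ and applying (H1) to the index $i$ gives
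\begin{equation}\label{eq:step}
\Lambda(A)=\Lambda(A')+\sum_{j=2}^k\sum_{n=2}^j(n-1)\sum_{\mathbf a,\mathbf b,\mathbf c,i,l}A_{\mathbf ai\mathbf b}\,(T_{j,n})_{li\mathbf c}\;\E\big[\partial_{\mathbf al}h(V)\,H_{q-1}(G)_{\mathbf b}\,H_{n-2}(G)_{\mathbf c}\big].
\end{equation}
Here $A'$ is the same tensor as $A$, with type $(m+1,q-1)$. In particular $\|A'\|=\|A\|$.

Expand the product of Hermite tensors by (H4). A matching of size $r$ produces a term of type $(m+1,\,q+n-3-2r)$, whose order is $m+q+n-2-2r$. Its tensor is a contraction of $A$ and $T_{j,n}$ along $r+1$ pairs of indices. The tensor $A$ keeps the nonempty tuple $\mathbf a$, and $T_{j,n}$ keeps $l$, so Lemma~\ref{lem:contract} applies. The $j$th summand in \eqref{eq:step} is therefore the value of an array with norm at most
\[
\sum_{n=2}^j(n-1)\sum_{r\ge0}\frac{(qn)^r}{r!}\,k^{(m+q+n)/2-1-r}\,\fl A\fl{T_{j,n}}\le\frac{u_j}k\,e^{qj/k}\,\|A\| .
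\]
This array is linear in $A$ and otherwise depends only on the tensors $T_{j,n}$ with this $j$.

Now repeat the step on $A'$, and continue. After $q$ steps the leading term has type $(m+q,0)$ and value $\Lambda(\Pi A)$. Define $\D_jA$ as the sum of the $q$ arrays produced for $j$. Since $q\le a\le k$, its norm satisfies \eqref{eq:Dj}.
\end{proof}

\subsection{Choice of the Corrector}

One Gaussian integration by parts gives $\E[G\cdot\nabla h(V)]=\E\ip{I+\nabla F(G),\nabla^2h(V)}$. Hence
\begin{equation}\label{eq:start}
\E\big[(G+F(G))\cdot\nabla h(V)\big]=\E\Delta h(V)+\sum_{j=2}^k\Lambda(J_j).
\end{equation}
Here the array $J_j$ contains, for each $2\le m\le j$, the tensor $T_{j,m}$ with type $(1,m-1)$ and the tensor $(m-1)T_{j,m}$ with type $(2,m-2)$. It satisfies
\[
\Pi J_j=\sum_{m=2}^jm\,T_{j,m},\qquad\|J_j\|=\|\Pi J_j\|=u_j .
\]

We now choose the tensors successively for $j=2,\dots,k$. Put
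\begin{equation}\label{eq:Bj}
B_j=\sum_{\substack{a+b=j\\2\le a,b\le k}}\D_b\Gamma_a ,
\end{equation}
choose $T_{j,2},\dots,T_{j,j}$ so that
\[
\sum_{m=2}^jm\,T_{j,m}=-K_j-\Pi B_j ,
\]
and set $\Gamma_j=J_j+B_j$. The sum \eqref{eq:Bj} is empty for $j=2,3$, and it involves only earlier stages. By induction, $B_j$ and $\Gamma_j$ have order at most $j$. Thus $K_j+\Pi B_j$ consists of symmetric tensors of orders $2,\dots,j$, and the choice is possible. It does not depend on $h$. By construction, $\Pi\Gamma_j=-K_j$. For $k<j\le2k$, we also define $B_j$ by \eqref{eq:Bj}. It too has order at most $j$.

Summing \eqref{eq:ibp} over $A=\Gamma_2,\dots,\Gamma_k$ gives
\[
\sum_{j=2}^k\Lambda(J_j)+\sum_{j=2}^k\Lambda(B_j)=-\sum_{j=2}^k\Lambda(K_j)+\sum_{j=2}^{2k}\Lambda(B_j).
\]
Lemma~\ref{lem:cum}(b), applied conditionally on $G$, gives
\[
\E[N\cdot\nabla h(V)]=\sum_{j=2}^k\Lambda(K_j)+e_0,\qquad|e_0|\le\sqrt d\,\tau^{k+1}\sqrt{(k+1)!}\le\sqrt d\,\Big(\frac{\sqrt2}{32}\Big)^{k+1}.
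\]
When we combine these two identities with \eqref{eq:start}, the cumulant terms cancel:
\begin{equation}\label{eq:resid}
\E[V\cdot\nabla h(V)-\Delta h(V)]=e_0+\sum_{j=k+1}^{2k}\Lambda(B_j).
\end{equation}

\subsection{Size of the Remainder}

Put $g_j=32^{-j}+2\|B_j\|$ for $2\le j\le2k$. For $j\le k$, \eqref{eq:Kj} gives $u_j\le32^{-j}+\|B_j\|$, so both $u_j$ and $\|\Gamma_j\|$ are at most $g_j$. By \eqref{eq:Dj},
\[
g_j\le32^{-j}+2\sum_{\substack{a+b=j\\a,b\ge2}}e^{ab/k}g_ag_b .
\]
Let $v_j=8^je^{-j^2/(2k)}g_j$. Since $(a+b)^2=a^2+b^2+2ab$, the exponential factor cancels, and
\[
v_j\le4^{-j}+2\sum_{\substack{a+b=j\\a,b\ge2}}v_av_b .
\]
The partial sums $s_n=\sum_{j=2}^nv_j$ satisfy $s_1=0$ and $s_n\le\frac1{12}+2s_{n-1}^2$. By induction, $s_n\le1/4$. For $j\le2k$ we have $j^2/(2k)\le j$, so
\[
\|B_j\|\le\frac{g_j}2\le\frac18\Big(\frac e8\Big)^j .
\]
As $\sqrt2\,e/8<1/2$, \eqref{eq:value} gives $|\Lambda(B_j)|\le\frac18\sqrt d\,2^{-j}$. Also $|e_0|\le\frac12\sqrt d\,2^{-k}$. The right side of \eqref{eq:resid} is therefore at most $\sqrt d\,2^{-k}$ in absolute value. \qed

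\section{PROOF of THEOREM~\ref{thm:pure}}\label{app:pure}

The function $\phi$ in \eqref{eq:density} is even, entire, and positive on $\R$. There are universal constants $c_0,C_0$ such that, for $r\in\R$ and $\zeta\in\mathbb C$,
\begin{equation}\label{eq:phi}
\phi(r)\ge\frac{c_0}{1+r^2},\qquad|\phi(\zeta)|\le\frac{C_0\,e^{|\mathrm{Im}\,\zeta|}}{1+|\zeta|^2}.
\end{equation}

\paragraph{Noise power.}
The radius $|Z_\star|/n$ has density proportional to $r^{d-1}\phi(r)^n$. Let $r_0=2C_0/c_0$. Since $n=d+2$,
\[
\int_{r_0}^\infty r^{d+1}\phi(r)^n\,\mathrm dr\le\frac{(C_0/r_0)^n}n\le\frac{(c_0/2)^n}d\le\int_0^1r^{d-1}\phi(r)^n\,\mathrm dr .
\]
Thus $p$ can be normalized, and $\E|Z_\star|^2\le(r_0^2+1)n^2$. By rotation invariance, the mean is zero and the covariance is $\preceq Cd\,I$.

\paragraph{Complex growth.}
Since $\phi$ is even, $g(z)=\phi(\sqrt{z\cdot z})$ is entire on $\mathbb C^d$, where $z\cdot z=\sum_iz_i^2$. Fix $\xi\in\R^d$ and $\omega\in\mathbb C^d$, and let $\zeta^2=(\xi+\omega)\cdot(\xi+\omega)$. Then
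\[
2(\mathrm{Im}\,\zeta)^2=|\zeta^2|-\mathrm{Re}\,\zeta^2\le2|\mathrm{Im}\,\omega|^2,\qquad|\zeta|^2\ge\tfrac12|\xi|^2-3|\omega|^2 .
\]
The second inequality gives $1+|\xi|^2\le6(1+|\zeta|^2)(1+|\omega|^2)$. By \eqref{eq:phi},
\[
|g(\xi+\omega)|\le Ce^{2|\omega|}g(\xi).
\]
Let $v=\nabla\log g(\xi)$. Cauchy's estimates on complex discs of radius $2$ show that $|v|\le C$, and that $|g(\xi+\omega)|/g(\xi)\le1+|v\cdot\omega|+C|\omega|^2$ for $|\omega|\le1$. For $|\omega|\ge1$ the same ratio is at most $e^{C|\omega|}$. Take $\xi=x/n$ and $\omega=w/n$, and raise to the power $n$. The entire extension of $p$ then satisfies
\begin{equation}\label{eq:growth}
|p(x+w)|\le p(x)e^{\psi_x(w)},\qquad\psi_x(w)=|v\cdot w|+C\min\{|w|^2/n,|w|\},
\end{equation}
for $x\in\R^d$ and $w\in\mathbb C^d$. The function $\psi_x$ is $C_1$-Lipschitz for a universal constant $C_1$.

\paragraph{Deconvolution.}
After centering and a linear change of variables, it suffices to decompose $Z_\star$ when $N$ has mean zero and Poincar\'e constant $\tau^2$, where $\tau=1/\theta$ is a small universal constant.

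Let $N_1,\dots,N_j$ be independent copies of $N$, with $j\ge1$. Fix complex numbers $t_i$ with $|t_i|=13$, and put $W=-\sum_it_iN_i$. Then $\E|v\cdot W|\le C\tau\sqrt j$ and $\E|W|^2\le169\tau^2jd$. For small enough $\tau$ we have $\E\psi_x(W)\le j\log2$ and $13C_1\tau\le2/3$. The function $\psi_x(W)$ is $13C_1$-Lipschitz in each $N_i$, and averaging over some of the variables preserves this. Applying (F1) to one variable at a time gives
\begin{equation}\label{eq:mgf}
\E e^{\psi_x(W)}\le2^je^{\E\psi_x(W)}\le4^j .
\end{equation}

For an entire function $\Psi$ of one variable,
\[
\Psi(0)-\Psi(1)=-\frac1{2\pi\mathrm i}\oint_{|t|=13}\frac{\Psi(t)}{t(t-1)}\,\mathrm dt ,
\]
and this is an integral against a complex measure of total variation at most $1/12$. Let $\mathcal Lf=f-P_N*f$. Then $\mathcal L^jp(x)$ is the expectation of the $j$-fold difference of $p(x-\sum_it_iN_i)$, taken between $t_i=0$ and $t_i=1$ in each variable. Use the contour formula in each variable, followed by \eqref{eq:growth} and \eqref{eq:mgf}. This gives
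\[
|\mathcal L^jp(x)|\le12^{-j}\,4^j\,p(x)=3^{-j}p(x).
\]
Hence $p_R=\sum_{j\ge0}\mathcal L^jp$ converges in $L^1$ and satisfies $p_R\ge p/2$. Moreover, $P_N*p_R=p_R-\mathcal Lp_R=p$. Integrating this identity shows that $p_R$ is a probability density, and we take $R$ with this density. The privacy claim is Lemma~\ref{lem:post} with $\beta=0$. \qed

\section{PROOF of THEOREM~\ref{thm:lower}}\label{app:lower}

\paragraph{Uniformity modulo a lattice.}
Let $\mathbb L$ be a rotation of $a\mathbb Z^d$ with $a\le\pi$, and let $U$ be the uniform distribution on its centered cubic cell. Fix $\eta>0$. Let $P_0$ give the point $\lambda\in\mathbb L$ mass proportional to $e^{-\eta|\lambda|/(2\pi\sqrt d)}$, and let $Q_0=P_0*U$.

The density of $Q_0$ is constant on each cell. If $u$ lies in the centered cell, the cells containing $x$ and $x-u$ have centers at distance at most $2\pi\sqrt d$. Hence the densities of $P_0*U=Q_0$ and $Q_0*U$ are within a factor $e^\eta$ of each other. With $\eta=\epsilon$, this proves the claim used for rounded data in Section~\ref{sec:examples}.

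Now take $\eta<\epsilon$, and define $\alpha$ by $\alpha/(1-\alpha)=e^{\epsilon-\eta}$. With $\mathsf e_y$ the point mass at $y$, put
\[
P=\alpha P_0+(1-\alpha)\mathsf e_y,\qquad Q=(1-\alpha)Q_0+\alpha\,\mathsf e_y .
\]
Comparing the components separately shows that $U$ attains $(\epsilon,0)$-privacy for $(P,Q)$. By hypothesis, $Z$ attains $(\epsilon,\delta)$-privacy for this pair.

Let $A$ be an $\mathbb L$-periodic Borel set. Then $(P_0*P_Z)(A)=P_Z(A)$ and $(Q_0*P_Z)(A)=U(A)$. Apply the privacy inequality to the intersection of $A$ with a ball. Let $|y|\to\infty$, and then let the ball increase to $\R^d$. We obtain
\[
\alpha P_Z(A)\le e^\epsilon(1-\alpha)U(A)+\delta .
\]
Divide by $\alpha\ge1/2$ and let $\eta\to0$. This gives $P_Z(A)\le U(A)+2\delta$. Thus $Z$ modulo $\mathbb L$ is within total variation $2\delta$ of uniform.

\paragraph{A random lattice.}
Put $b=1024e$. Let $O$ be a uniformly random orthogonal matrix and $\varrho=\sqrt{b/d}\,|G|$, with $O$, $G$ and $Z$ independent. Define $\Theta=\varrho\,OZ$.

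Given $O$ and $\varrho\ge2$, apply the first step to $\mathbb L=(2\pi/\varrho)O^{\top}\mathbb Z^d$. It shows that $\Theta$ modulo $2\pi\mathbb Z^d$ is within $2\delta$ of uniform. The Chernoff bound $\Pr(|G|^2\le xd)\le(ex)^{d/2}$, valid for $0<x<1$, gives $\Pr(\varrho<2)\le16^{-d}$. Unconditionally, $\Theta$ modulo $2\pi\mathbb Z^d$ is therefore within
\[
\beta=2\delta+16^{-d}\le1/8
\]
of uniform. On the other hand, given $Z$, the vector $\Theta$ has distribution $\Gauss(0,(b|Z|^2/d)I)$.

Let $s=\E|Z|^2/d$, which we may assume finite. By Jensen's inequality,
\[
e^{-bs/2}\le\E e^{-b|Z|^2/(2d)}=\E\cos\Theta_1\le2\beta\le\max\{8\delta,\,4\cdot16^{-d}\}.
\]
Since $\delta\le1/32$, it follows that
\begin{equation}\label{eq:low1}
s\ge c\min\{d,\log(1/\delta)\}.
\end{equation}

Next, the event $\sum_i\cos\Theta_i>0$ has probability $1/2$ under the uniform distribution, so its actual probability is at most $5/8$. By Markov's inequality, $|Z|^2\le8ds$ with probability at least $7/8$. Given such a $Z$, the variables $\cos\Theta_i$ are independent, with mean at least $e^{-4bs}$ and variance at most $1$. Chebyshev's inequality gives
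\[
\frac58\ge\frac78-\frac{e^{8bs}}d ,
\]
so $8bs\ge\log(d/4)$. As $s\ge c$ by \eqref{eq:low1}, we get $s\ge c\log d$. Together with \eqref{eq:low1}, this yields $s\ge c\min\{d,\log(d/\delta)\}$. \qed

\end{document}
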